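# The Price of Linearity in Stochastic Control Under Rank-One Gaussian Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal-dependent noise is a standard ingredient of models of sensorimotor control. Under partial observation, the available algorithms optimize a linear filter and a linear feedback law, leaving open how much this restriction can cost. Here we study the worst case when all plant noise is Gaussian and every multiplicative noise matrix has rank one, as when each muscle and sensor has its own noise. For state dimension $m$, horizon $T$ and $r$ multiplicative terms per step, we prove that the best linear controller without internal noise is within a factor $(2+m/r)^{O(rT)}$ of the best measurable controller, whatever the entries of the system and cost matrices. Internal noise with covariance at most $\nu$ times that of the process noise adds a factor $1+\nu$. For $m\ge 40r$ and $T\ge m/r$, we construct tasks with time-dependent matrices on which linear control loses a matching factor $(2+m/r)^{\Omega(rT)}$. Our lower bound on the cost holds in probability, and extends the Gaussian case of a scalar instability theorem of Ding, Peres, Ranade and Zhai to every dimension. No finite factor is possible if one noise matrix may have rank two, or if the noise may be discrete.

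## 1 Introduction

Motor commands and sensory signals are corrupted by noise that grows with their size, and this shapes how movements are planned [1]. The Linear-Quadratic-Multiplicative-Internal (LQMI) problem, which goes back to Todorov [2], captures this effect in a partially observed linear system. Recent work has improved its solution within the class of linear filters and controllers [3, 4]. In particular, Moreno-Bote, Damiani and Grytskyy [4] optimize the gains by coordinate descent on the second-moment dynamics. They remark that nonlinear or adaptive policies might do better. We ask how much better.

**Limitations of Existing Results** With full observation, linear feedback is optimal [5]. With partial observation, the theory largely takes linearity as an assumption [2–4, 6, 7]. The closest work on unrestricted controllers is by Ding, Peres, Ranade and Zhai [8], for a scalar plant with multiplicative sensory noise. They show that a nonlinear controller stabilizes slightly more unstable plants than any linear one, and that no controller succeeds when the instability is large. Other known gaps concern different models: decentralized control, where quantization beats linear strategies by an unbounded factor [9, 10], and observation matrices that depend on the action [11]. To our knowledge, no parameter-independent comparison of linear and unrestricted control was available for vector systems with multiplicative noise.

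**Contributions** For Gaussian rank-one noise, we prove a lower bound on the cost of every controller in terms of the best linear cost (Theorem 1). We then show that its exponent has the right order when $m\ge 40r$, $T\ge m/r$ and the matrices may depend on time (Theorem 2). In that range, and without internal noise, nonlinearity is worth $\Theta(\log(m/r))$ bits of cost per noisy signal in the worst case. The gain per step is therefore bounded in each fixed dimension, but unbounded over dimensions, even with one noise term per step. Neither assumption on the noise can simply be dropped (Theorem 3).

Three ideas are borrowed. Revealing the state to the controller at a signal-dependent resolution comes from [8]. Lemma 2 combines maximal-volume bases (see [12]) with the principle that weighted least-squares solutions are governed by finitely many basic ones [13]. Our example uses quantization in the spirit of [9, 10].

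Sec. 2 formulates the problem, Sec. 3 derives the lower bound, and Sec. 4 gives the examples.

## 2 Linear and Unrestricted Control: Problem Formulation

We use the model of [2, 4], with matrices and covariances that may depend on time, as [4] permits. The state $x_t\in\mathbb R^m$ and the observation $y_t$ obey

$$x_{t+1}=A_tx_t+B_tu_t+\xi_t+\sum\nolimits_i\varepsilon_t^iC_{t,i}u_t,\qquad y_t=H_tx_t+\omega_t+\sum\nolimits_j\rho_t^jD_{t,j}x_t. \tag{1}$$

The dimensions of $u_t$ and $y_t$ are arbitrary. For a horizon $T\ge1$, the realized cost is

$$J=\sum_{t=0}^Tc_t(x_t,u_t),\qquad c_t(x,u)=x^\top Q_tx+u^\top R_tu,\qquad Q_t,R_t\succeq0. \tag{2}$$

A *controller* is a sequence of measurable maps $u_t(y_0,\dots,y_{t-1})$. We write $J_{\rm opt}$ for the infimum of $\mathbb EJ$ over all controllers. We write $J_{\rm lin}$ for its infimum over deterministic gains $K_t,L_t$ in the LQMI architecture

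$$z_{t+1}=A_tz_t+B_tu_t+K_t(y_t-H_tz_t)+\eta_t,\qquad u_t=L_tz_t,\qquad z_0=\mathbb Ex_0. \tag{3}$$

The internal noise $\eta_t$ is centered, independent over time and independent of the plant noise. For fixed gains, adding it can only increase the second moments. Hence $J_{\rm lin}$ is at least the infimum of $\mathbb EJ$ over controllers that are affine in past observations.

We make two assumptions.

**(G)** The variables $x_0,\xi_t,\omega_t,\varepsilon_t^i,\rho_t^j$ are independent and Gaussian. The noises are centered, and $\varepsilon_t^i,\rho_t^j$ are standard. Singular covariances are allowed.

**(R)** Every $C_{t,i}$ and $D_{t,j}$ has rank at most one, and each step has at most $r$ of these matrices, where $r\ge1$.

Under (R), Eq. 1 can be written as

$$x_{t+1}=A_tx_t+B_tu_t+\xi_t+U_tw_t,\qquad y_t=H_tx_t+\omega_t+U'_tw_t, \tag{4}$$

with fixed matrices $U_t,U_t'$. Here $w_{t,i}=\varepsilon_{t,i}\,s_{t,i}(x_t,u_t)$ for $i=1,\dots,r$, the $\varepsilon_{t,i}$ are independent standard Gaussians, and each *signal* $s_{t,i}$ is a scalar linear form.

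## 3 Bounding Every Controller via a Single History

We show that one typical history of a good nonlinear controller already contains good linear gains. Throughout this section, (G) and (R) hold, a controller is fixed, and the internal and process noise covariances satisfy $\Sigma_\eta\preceq\nu\Sigma_\xi$ at each step. We put $n=m+r$ and $\bar J=J_{\rm lin}/(1+\nu)$, and may assume $\bar J>0$. The notation $O(\cdot)$ hides only absolute constants.

By a limiting argument (Appendix A.1), we may also assume that $R_t\succ0$ and that $w_{t,i}$ has conditional law $N(0,s_{t,i}^2+\tau^2)$ for some $\tau>0$. No bound below depends on $\tau$. The same appendix proves the standard fact that every Gaussian vector $X$, with any mean, satisfies

$$\mathbb P\big(\|X\|^2<\beta\,\mathbb E\|X\|^2\big)\le2\sqrt\beta\qquad(\beta>0). \tag{5}$$

### 3.1 A Reference Process With Gaussian Beliefs

Multiplicative sensory noise makes the posterior of the state non-Gaussian. The next lemma, proved in Appendix A.2, restores Gaussianity at the price of a constant factor in probability.

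**Lemma 1.** *Let $x\in\mathbb R^m$ be Gaussian and let $u$ be fixed. Given $x$, let $w_1,\dots,w_r$ be independent with laws $N(0,s_i(x,u)^2+\tau^2)$. There are a random Gaussian law $\mathcal N$ for $(x,w)$ and a number $\theta=\theta(\mathcal N)\ge2$ such that:*

1. *the law of $(x,w)$ is at most $22$ times the average of $\mathcal N$;*
2. *$\mathbb E\phi^2\le\theta\,\mathbb E_{\mathcal N}\phi^2$ for every affine function $\phi(x,w)$;*
3. *$\mathbb P(\theta>\Theta)\le n^{O(1)}\Theta^{-1/12}$ for all $\Theta>0$.*

We define a reference law $\tilde{\mathbb P}$ on *histories* $\mathcal H_t=(\mathcal N_0,y_0,\dots,\mathcal N_{t-1},y_{t-1})$. Each history carries a *belief* $N(\hat x_t,\Sigma_t)$, and the initial belief is the law of $x_0$.

Given $\mathcal H_t$, compute $u_t$ with the fixed controller. Apply Lemma 1 to the belief and draw $\mathcal N_t$, with associated number $\theta_t$. Then draw $(x_t,w_t)$ from $\mathcal N_t$ and apply Eq. 4. Given $(\mathcal H_t,\mathcal N_t)$, the pair $(x_{t+1},y_t)$ is Gaussian. The next belief is the conditional law of $x_{t+1}$ given $y_t$. We denote by $K_t$ a regression matrix of $x_{t+1}$ on $y_t$.

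Histories can also be attached to the true process. There we draw $\mathcal N_t$ from its conditional law, in the mixture of Lemma 1, given the true $(x_t,w_t)$. By part 1, each step multiplies the bound on the density ratio by at most 22. Induction on $t$ gives

$$\mathbb P\big((\mathcal H_t,x_t)\in E\big)\le22^t\,\tilde{\mathbb P}\big((\mathcal H_t,x_t)\in E\big) \tag{6}$$

for every measurable $E$, where on the right $x_t$ is drawn from the belief.

Given a history, let $\mathbb E_t$ and $\mathrm{Cov}_t$ refer to *one step of the true plant, started from $x_t\sim N(\hat x_t,\Sigma_t)$ with the control $u_t$*. Define the noise variances

$$v_{t,i}=\mathbb E_tw_{t,i}^2=\mathbb E_ts_{t,i}^2+\tau^2 .$$

Part 2 of Lemma 1 extends to affine functions of $(x_t,w_t,\xi_t,\omega_t)$. Apply it to linear forms in $x_{t+1}-K_ty_t$, centered under $\mathcal N_t$. This gives the first of the bounds

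$$\mathrm{Cov}_t(x_{t+1}-K_ty_t)\preceq\theta_t\Sigma_{t+1},\qquad\Sigma_\xi\preceq\Sigma_{t+1}. \tag{7}$$

The second holds because $\xi_t$ is independent of $(x_t,w_t,y_t)$.

We also need that an observation rarely makes a fixed quadratic form much smaller than predicted. For every fixed positive semidefinite form $P$ and every $\beta>0$,

$$\tilde{\mathbb P}\Big(\mathbb E_{t+1}P(x_{t+1})<\beta\,\mathbb E_tP(x_{t+1})\ \Big|\ \mathcal H_t\Big)\le n^{O(1)}\beta^{1/14}. \tag{8}$$

To see this, condition also on $\mathcal N_t$. Then $\mathbb E_{t+1}P(x_{t+1})=P(\hat x_{t+1})+\mathrm{tr}(P\Sigma_{t+1})$ is the squared norm of a Gaussian vector. By part 2, its mean is at least $\mathbb E_tP(x_{t+1})/\theta_t$, so Eq. 5 bounds the probability by $2\sqrt{\beta\theta_t}$. Splitting at $\theta_t=\beta^{-6/7}$ and using part 3 gives Eq. 8.

### 3.2 Control and Filter Gains From One History

The history supplies the filter gains $K_t$. We obtain the control gains from a backward pass that charges each signal in inverse proportion to $v_{t,i}$. An exact Riccati recursion would depend continuously on these weights. The next lemma, proved in Appendix A.3, replaces that dependence by a finite choice.

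**Lemma 2.** *Let $\Phi=\Phi^0+\sum_{a\in\mathcal B}\lambda_al_a^2$ be a quadratic form in $(x,u)$, with $x\in\mathbb R^m$. Suppose that $\Phi^0$ is positive semidefinite and positive definite in $u$, that the $l_a$ are linear forms, that $\lambda_a>0$, and that $|\mathcal B|\le n$. There are disjoint sets $I,\mathcal A\subseteq\mathcal B$, with $|\mathcal A|\le m$, for which the following holds. The problem of minimizing $\Phi^0(x,\cdot)$ subject to $l_a=0$ for $a\in I$ has a unique solution $Lx$, and the form*

$$G(x)=\Phi^0(x,Lx)+\sum_{a\in\mathcal A}\lambda_al_a(x,Lx)^2$$

*satisfies, for all $x$ and $u$,*

$$n^{-2}\,\Phi(x,Lx)\le G(x)\le(n+1)^2\,\Phi(x,u). \tag{9}$$

Note that, given $I$, the gain $L$ does not depend on the weights $\lambda_a$.

**Backward Pass** Fix $\Gamma>0$. Call a complete history *good* if $\mathbb E_tc_t\le\Gamma$ for all $t\le T$. Fix a good history, and treat everything computed from it as deterministic. Set $\Phi_T=c_T/\Gamma$ and, for $t<T$,

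$$\Phi_t(x,u)=\frac{c_t(x,u)}\Gamma+\sum_{i=1}^r\frac{s_{t,i}(x,u)^2}{v_{t,i}}+2^{-j_{t+1}}G_{t+1}(A_tx+B_tu). \tag{10}$$

Here $I_t,\mathcal A_t,L_t,G_t$ come from applying Lemma 2 to $\Phi_t$, and for $t\ge1$ we let $j_t$ be the least integer with

$$2^{j_t}\ge\max\{\theta_{t-1},\ \mathbb E_{t-1}G_t(x_t)\}. \tag{11}$$

In that application, the weighted squares are those of the $r$ new signals and the at most $m$ squares inherited from $\mathcal A_{t+1}$. The remaining part is

$$\Phi_t^0=c_t/\Gamma+2^{-j_{t+1}}G^0_{t+1}(A_tx+B_tu),\qquad G_t^0(x)=\Phi_t^0(x,L_tx),$$

with $\Phi_T^0=\Phi_T$ and $\mathcal A_T=\emptyset$.

The noise in Eq. 4 is centered given $x_t$, so $\mathbb E_tG_{t+1}(A_tx_t+B_tu_t)\le\mathbb E_tG_{t+1}(x_{t+1})$. The three terms of Eq. 10 therefore have expectations at most $1$, $r$ and $1$. Together with Eq. 9, this gives

$$\mathbb E_t\Phi_t(x_t,u_t)\le n+1,\qquad\mathbb E_tG_t(x_t)\le(n+1)^3. \tag{12}$$

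**Forward Pass** Now run the linear controller of Eq. 3 with these gains on a fresh copy of the plant. In this paragraph, $\mathbb E$ refers to that closed loop and $e_t=x_t-z_t$. We prove by induction that

$$\mathbb Ee_te_t^\top\preceq\Lambda_t\Sigma_t,\qquad\mathbb EG_t(x_t)\le\Lambda_t, \tag{13}$$

where

$$\Lambda_0=(1+\nu)(n+1)^3,\qquad\Lambda_{t+1}=3M\,2^{j_{t+1}}\Lambda_t,\qquad M=10(n+1)^5.$$

The case $t=0$ follows from $z_0=\mathbb Ex_0$ and Eq. 12. Suppose Eq. 13 holds at time $t$. Since $u_t$ is constant under $\mathbb E_t$, Eq. 12 gives

$$\mathbb E\Phi_t(e_t,0)\le\Lambda_t\,\mathbb E_t\Phi_t(x_t-\hat x_t,0)\le(n+1)\Lambda_t.$$

Write $(x_t,L_tz_t)=(e_t,0)+(z_t,L_tz_t)$ and $z_t=x_t-e_t$. Using both sides of Eq. 9,

$$\Phi_t(x_t,L_tz_t)\le2\Phi_t(e_t,0)+4n^2G_t(x_t)+4n^2(n+1)^2\Phi_t(e_t,0).$$

Taking expectations yields

$$\mathbb E\Phi_t(x_t,L_tz_t)\le M\Lambda_t. \tag{14}$$

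In particular, $\mathbb Ew_{t,i}^2\le M\Lambda_tv_{t,i}+\tau^2\le2M\Lambda_tv_{t,i}$.

Both in this loop and under $\mathbb E_t$, the terms $\xi_t,\omega_t,w_{t,1},\dots,w_{t,r}$ are centered and uncorrelated with each other and with the past. We can therefore compare second moments term by term. Eqs. 11 and 14 give

$$\mathbb EG_{t+1}(x_{t+1})\le2^{j_{t+1}}M\Lambda_t+2M\Lambda_t\,\mathbb E_tG_{t+1}(x_{t+1})\le\Lambda_{t+1}.$$

The estimation error obeys

$$e_{t+1}=(A_t-K_tH_t)e_t+\xi_t-K_t\omega_t+(U_t-K_tU_t')w_t-\eta_t.$$

Hence, by Eqs. 7 and 11 and the inequality $\nu\le\Lambda_t$,

$$\mathbb Ee_{t+1}e_{t+1}^\top\preceq2M\Lambda_t\,\mathrm{Cov}_t(x_{t+1}-K_ty_t)+\Sigma_\eta\preceq(2M\Lambda_t\theta_t+\nu)\Sigma_{t+1}\preceq\Lambda_{t+1}\Sigma_{t+1}.$$

This completes the induction. By Eq. 14, the linear controller has expected cost at most $\Gamma M\sum_t\Lambda_t$. That cost is at least $J_{\rm lin}$, so every good history satisfies

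$$2^{j_1+\dots+j_T}\ge n^{-O(T)}\,\bar J/\Gamma. \tag{15}$$

### 3.3 Counting Backward Passes

It remains to show that large values of $j_t$ are unlikely. Eq. 8 cannot be applied directly to $G_t$, because $G_t$ depends on the future of the history. We use a union bound over the *record* $(I_t,\mathcal A_t,j_t)_t$ of the backward pass.

The record determines $L_t$, $G_t^0$ and the unweighted linear forms in $G_t$. This follows by backward induction, because the gain in Lemma 2 does not depend on the weights. Thus, for a fixed record, $G_t$ is a nonnegative combination of at most $m+1$ *deterministic* positive semidefinite forms.

Fix a record, and let $E_t$ be the event that $\theta_{t-1}>2^{j_t-1}$ or that one of these forms $P$ satisfies

$$\mathbb E_tP(x_t)<2^{1-j_t}(n+1)^3\,\mathbb E_{t-1}P(x_t).$$

Every good history with this record lies in $E_1\cap\dots\cap E_T$. Indeed, if $\theta_{t-1}\le2^{j_t-1}$, then minimality in Eq. 11 gives $\mathbb E_{t-1}G_t(x_t)>2^{j_t-1}$. By Eq. 12, the displayed inequality then holds for $G_t$, and so for one of its constituent forms.

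The event $E_t$ depends only on $\mathcal H_t$. By Lemma 1 and Eq. 8, its conditional probability given $\mathcal H_{t-1}$ is at most $n^{O(1)}2^{-j_t/14}$. For any record of a good history, Eq. 15 now gives

$$\tilde{\mathbb P}(E_1\cap\dots\cap E_T)\le n^{O(T)}\,2^{-\sum_tj_t/14}\le n^{O(T)}(\Gamma/\bar J)^{1/28}\,2^{-\sum_tj_t/28}.$$

The last factor sums to $2^{O(T)}$ over all positive integers $j_1,\dots,j_T$.

Next we count the sequences $(I_t,\mathcal A_t)_t$. Going backward from its own time, each of the $rT$ signals stays in $\mathcal A_t$ for a run of consecutive steps, possibly empty. If the pass has not ended, the signal then enters $I_t$ or is discarded. The run lengths and one bit per signal determine the sequence. Since $|\mathcal A_t|\le m$, the run lengths sum to at most $mT$. The number of sequences is therefore at most

$$2^{rT}\binom{(m+r)T}{rT}\le\big(2e(1+m/r)\big)^{rT}.$$

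Because $n\le(2+m/r)^r$, we conclude that

$$\tilde{\mathbb P}(\text{good})\le(2+m/r)^{O(rT)}(\Gamma/\bar J)^{1/28}. \tag{16}$$

Finally, return to the true process. If $J<\gamma$, then either the history is good, or $c_t<\gamma$ and $\mathbb E_tc_t>\Gamma$ at some time $t$. Under the belief, $c_t$ is the squared norm of a Gaussian vector. Eqs. 5 and 6 give

$$\mathbb P(J<\gamma)\le22^T\Big(\tilde{\mathbb P}(\text{good})+2(T+1)\sqrt{\gamma/\Gamma}\Big).$$

Taking $\gamma=\epsilon\bar J$ and $\Gamma=\epsilon^{14/15}\bar J$ establishes our main result.

**Theorem 1.** *There is an absolute constant $b$ with the following property. Assume (G), (R) and $\Sigma_\eta\preceq\nu\Sigma_\xi$ at each step. Then every controller satisfies, for all $\epsilon>0$,*

$$\mathbb P\Big(J<\frac{\epsilon\,J_{\rm lin}}{1+\nu}\Big)\le(2+m/r)^{brT}\,\epsilon^{1/30}. \tag{17}$$

*In particular, $J_{\rm lin}\le(1+\nu)(2+m/r)^{O(rT)}J_{\rm opt}$.*

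The last statement follows by choosing $\epsilon$ so that the right side of Eq. 17 equals $1/2$.

### 3.4 Instability Under Every Controller and Other Notes

Because the exponent in Eq. 17 is linear in $T$, the theorem also constrains long-run growth.

**Corollary 1.** *Let a plant satisfying (G) and (R) be defined for all times. Let $X_T$ be the infimum of $\mathbb E\|x_T\|^2$ over the controllers of Eq. 3 without internal noise. If*

$$\liminf_{T\to\infty}X_T^{1/T}>(2+m/r)^{30br},$$

*then under every controller $\|x_T\|$ grows at least exponentially, almost surely.*

*Proof.* Choose $\varsigma$ strictly between the two sides. Apply Eq. 17 with $J=\|x_T\|^2$ and $\epsilon=\varsigma^{-T}$. The resulting probabilities are summable in $T$. By the Borel–Cantelli lemma, almost surely $\|x_T\|^2\ge\varsigma^{-T}X_T$ for all large $T$. □

**The Scalar Case** With Gaussian noise, the plant of [8] observes $(1+\sigma\rho)x$ and then moves to $ax-u$, starting from $x\sim N(0,1)$. It fits Eq. 1 with two steps per round. The least second moment attainable by linear control after $k$ rounds is $(a^2\sigma^2/(1+\sigma^2))^k$ [8, Sec. 3]. Corollary 1 thus recovers the Gaussian case of their impossibility theorem for large $a$. Their theorem also covers some non-Gaussian laws, which ours does not.

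**Other Noise Placements** The proof uses only Eq. 4. It therefore also covers rank-one state-dependent noise in the dynamics and rank-one control-dependent noise in the observations. Randomized controllers are covered by conditioning on their random seed.

## 4 Examples

### 4.1 A Redundant Task That Attains the Bound

The task below has many redundant commands but tolerates noise on only a few of them at each scale. A nonlinear controller can choose those few after seeing the data, whereas a linear controller must choose them in advance.

Let $m\ge40r$ and $T\ge m/r$. Put $\ell=\lfloor\sqrt{m/(10r)}\rfloor\ge2$ and $q=2\ell+1$. Index the commands by the $5r\ell$ distinct real *nodes*

$$\mathcal X=\{\,iq^d+d/r:\ 1\le i\le5\ell,\ 0\le d<r\,\}.$$

We call $d$ the group of a node and $i$ its index. For $a\in\mathbb R^{\mathcal X}$ and $1\le k\le\ell$, let $V_ka\in\mathbb R^{2rk+1}$ list the moments $\sum_{\chi\in\mathcal X}\chi^ja_\chi$ for $j=0,\dots,2rk$. Let $\mathbf e$ and $\mathbf e'$ be the last and second-last unit vectors of that space.

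**Problem Definition** The task consists of $N=\lfloor T/(10\ell)\rfloor\ge T/(20\ell)$ blocks. A block starts with a hidden scalar $g_1$ and has three phases. Every $\varepsilon$ below is a fresh standard Gaussian.

1. For $k=1,\dots,\ell$, the controller issues $h_k\in\mathbb R^{2rk+1}$, then observes $g_k$, then issues a scalar $\delta_k$. Motor noise creates the hidden value $g_{k+1}=\varepsilon\delta_k$.
2. The controller issues $a\in\mathbb R^{\mathcal X}$, at $r$ entries per step. Motor noise creates the hidden values $w_\chi=\varepsilon_\chi a_\chi$.
3. For $k=1,\dots,\ell$, the controller observes $\sum_\chi\chi^jw_\chi$ for all $j<2rk$, and then issues an estimate $\hat w_k\in\mathbb R^{\mathcal X}$.

There is no other noise and no other observation. In the first block, $g_1\sim N(0,1)$ and we set $\delta_0=1$. The values $g_{\ell+1},\delta_\ell$ of one block serve as $g_1,\delta_0$ of the next.

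The cost is the square of the final $g_{\ell+1}$ plus, for each block, the penalty

$$W^2\sum_{k=1}^\ell\Big(\big\|\Theta^kV_ka-h_k-(g_k-\delta_k)\mathbf e\big\|^2+\Theta^{2k}\|w-\hat w_k\|^2\Big). \tag{18}$$

The constants $W$ and $\Theta$ are chosen below.

This is an instance of Eqs. 1 and 2 that satisfies (G) and (R). The phases take $2\ell$, $5\ell$ and $2\ell$ steps, and one more step charges the remaining penalties and clears the registers other than $g$. The state holds the current $g_k$, the vectors $h_k+(g_k-\delta_k)\mathbf e$, the vectors $a$ and $w$, and the current $w-\hat w_k$. Its dimension is

$$r\ell^2+16r\ell+\ell+1\le10r\ell^2\le m.$$

Spare steps and coordinates stay idle. In the rest of this subsection, implicit constants may depend on $r,\ell,T$, but not on $W$ or $\Theta$.

**A Nonlinear Controller** Let $Y=(q^r-1)/2\ge\ell^r$. At stage $k$, put $\Delta_k=\delta_{k-1}/\sqrt Y$. After seeing $g_k$, choose an integer $j\in[-Y,Y]$ that minimizes $|g_k-j\Delta_k|$, and issue $\delta_k=g_k-j\Delta_k$.

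This quantizes a standard Gaussian with step $Y^{-1/2}$ on $[-\sqrt Y,\sqrt Y]$. Since $\mathbb E(|\varepsilon|-\sqrt Y)_+^2\le e^{-Y/2}$ and $Ye^{-Y/2}\le2/e<3/4$, we have

$$\mathbb E\delta_k^2\le\Big(\frac1{4Y}+e^{-Y/2}\Big)\mathbb E\delta_{k-1}^2\le\ell^{-r}\,\mathbb E\delta_{k-1}^2. \tag{19}$$

The controller encodes $j$ in its choice of nodes. Write $j=\sum_{d<r}j_dq^d$ with $|j_d|\le\ell$. In each group $d$, select two distinct indices, not yet used in this block, whose sum is $5\ell+1+j_d$. This is possible because there are $\lfloor(5\ell-|j_d|)/2\rfloor\ge2\ell$ disjoint such pairs and at most $2\ell-2$ used indices.

The $2r$ selected nodes sum to $S+j$, where $S$ is a fixed constant. Let $\mathcal I_k$ be the set of $2rk$ nodes selected so far in the block, with $\mathcal I_0=\emptyset$. Define a vector $b_k$, supported on $\mathcal I_k$, by

$$(b_k)_\chi=\Delta_k\prod_{\chi'\in\mathcal I_k\setminus\{\chi\}}(\chi-\chi')^{-1}.$$

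The moments of $b_k$ are $\Delta_k$ times the divided differences of monomials on $\mathcal I_k$. These divided differences vanish in degrees below $2rk-1$, equal $1$ in degree $2rk-1$, and equal the sum of the nodes in degree $2rk$. Hence

$$V_kb_k=\Delta_k\Big(\mathbf e'+\Big(S+j+\sum_{\chi\in\mathcal I_{k-1}}\chi\Big)\mathbf e\Big).$$

The controller issues $a=\sum_k\Theta^{-k}b_k$ and

$$h_k=\sum_{k'<k}\Theta^{k-k'}V_kb_{k'}+\Delta_k\Big(\mathbf e'+\Big(S+\sum_{\chi\in\mathcal I_{k-1}}\chi\Big)\mathbf e\Big).$$

The vector $h_k$ is known before $g_k$ is observed, as required. With these choices, the first residual in Eq. 18 is $\sum_{k'>k}\Theta^{k-k'}V_kb_{k'}$, which has $L^2$ norm $O(1/\Theta)$.

For $\hat w_k$, the controller takes the vector supported on $\mathcal I_k$ that has the $2rk$ observed moments. It exists and is unique because Vandermonde matrices are invertible. The error $w-\hat w_k$ is one of finitely many linear functions of the entries of $w$ outside $\mathcal I_k$. Those entries have $L^2$ norm $O(\Theta^{-k-1})$. Together with Eq. 19, this gives

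$$J_{\rm opt}\le\ell^{-r\ell N}+O(W^2/\Theta^2). \tag{20}$$

**Every Affine Controller** Consider an affine controller with expected cost at most $1$, and fix a block and a stage $k$. The $w_\chi$ are centered, mutually orthogonal, and orthogonal to all observations made before phase 3. Moreover, $\mathbb Ew_\chi^2=\mathbb Ea_\chi^2$.

The estimate $\hat w_k$ is an affine function of those earlier observations plus $Fw$, where $F$ is a fixed matrix of rank at most $2rk$. Let $\mathcal I$ consist of $2rk$ nodes with the largest values of $\mathbb Ea_\chi^2$. The Eckart–Young theorem gives

$$\sum_{\chi\notin\mathcal I}\mathbb Ea_\chi^2\le\mathbb E\|w-Fw\|^2\le\mathbb E\|w-\hat w_k\|^2\le W^{-2}\Theta^{-2k}.$$

Let $\pi$ be the coefficient vector of the monic polynomial with root set $\mathcal I$. Then $\langle\pi,\mathbf e\rangle=1$, and $\langle\pi,V_ka\rangle$ involves only the entries of $a$ outside $\mathcal I$. Pairing $\pi$ with the first residual in Eq. 18 yields

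$$\big\|\langle\pi,h_k\rangle+g_k-\delta_k\big\|_{L^2}=O(1/W).$$

The noise variable in $g_k=\varepsilon\delta_{k-1}$ is independent of $(h_k,\delta_{k-1})$, so $g_k$ is orthogonal to $h_k$. Therefore

$$\|\delta_k\|_{L^2}\ge\|g_k\|_{L^2}-O(1/W)=\|\delta_{k-1}\|_{L^2}-O(1/W).$$

Iterating over all stages and blocks shows that every affine controller has expected cost at least $1-O(1/W)$.

Now choose $W$ large, and then $\Theta$ large. By Eq. 20, the ratio of the two costs exceeds any prescribed number below $\ell^{rT/20}$. Since $2+m/r<2+10(\ell+1)^2\le\ell^7$, we obtain the following.

**Theorem 2.** *For all $r\ge1$, $m\ge40r$ and $T\ge m/r$, there is an instance with time-dependent matrices that satisfies (G) and (R), has no sensory noise, and has*

$$J_{\rm lin}\ge(2+m/r)^{rT/140}J_{\rm opt},\qquad J_{\rm lin}>0,$$

*for every level of internal noise. Consequently, in this range of parameters, the supremum of $J_{\rm lin}/J_{\rm opt}$ over instances satisfying (G) and (R), with $\Sigma_\eta=0$ and $J_{\rm opt}>0$, is $(2+m/r)^{\Theta(rT)}$.*

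### 4.2 Breakdown With Shared or Discrete Noise

The cost of a linear controller depends only on the second moments of the noise [4]. The advantage of nonlinear control depends on more, as three elementary examples show.

**Theorem 3.** *There are instances with $J_{\rm opt}=0<J_{\rm lin}$ in each of the following cases:*

1. *(G) holds, and the only multiplicative term is sensory, with $D=\sigma H$ of rank two and any $\sigma>0$;*
2. *(G) holds, and the only multiplicative term is motor and has rank two;*
3. *(R) holds, and the only multiplicative terms are two sensory terms whose noises are independent random signs.*

*Proof.* Each residual charged below is stored in the state, so the costs have the form of Eq. 2.

(1) Let $x_0=(g,1)$ with $g\sim N(0,1)$, let $y_0=(1+\sigma\rho)x_0$, and charge $(g-u_1)^2$. The ratio of the two observed coordinates equals $g$ almost surely. The least affine error is $\sigma^2/(1+\sigma^2)$.

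(2) The controller observes $g\sim N(0,I_2)$ and issues $u\in\mathbb R^2$. It then observes the first coordinate of $w=\varepsilon u$ and issues $\hat w$. Charge $\|u-g\|^2+(w_2-\hat w)^2$. The choices $u=g$ and $\hat w=w_1g_2/g_1$ have zero cost. For an affine controller, let $\kappa$ be the coefficient of $w_1$ in $\hat w$, and let $\pi$ be the unit vector along $(-\kappa,1)$. The expected cost is at least $\mathbb E\langle\pi,u-g\rangle^2+\mathbb E\langle\pi,u\rangle^2\ge1/2$.

(3) The controller observes $(1+\rho^1/2)g$ and $(1+\rho^2/3)g$, where $g\sim N(0,1)$, and is charged $(g-u_1)^2$. The four sign patterns give four distinct ratios of the observations, so $g$ can be recovered exactly. The least affine error is $1/14$. □

## 5 Conclusions

Under Gaussian rank-one multiplicative noise, nonlinear control improves on the best linear controller without internal noise by at most a factor $(2+m/r)^{O(rT)}$. The bound does not involve the entries of any matrix. For $m\ge40r$ and $T\ge m/r$, redundant tasks with time-dependent matrices attain its order. The same freedom drives both results: a nonlinear controller can decide, trial by trial, which signals to keep small.

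**Limitations and Future Work** These are worst-case results with unoptimized constants, and they do not estimate the gap in a calibrated reaching task. Theorem 1 concerns the best linear gains, which coordinate descent need not find. It also does not cover the arm tasks of [4], whose noise matrices have higher rank. Theorem 3 shows that no parameter-independent bound exists for their form of sensory noise. Our matching example uses widely separated cost weights and time-dependent matrices. We have not determined the sharp order for time-invariant plants, for $T\ll m/r$, or for $r\gg m$.

## References

[1] C. M. Harris and D. M. Wolpert. Signal-dependent noise determines motor planning. *Nature*, 394:780–784, 1998.

[2] E. Todorov. Stochastic optimal control and estimation methods adapted to the noise characteristics of the sensorimotor system. *Neural Computation*, 17(5):1084–1108, 2005.

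[3] F. Damiani, A. Anzai, J. Drugowitsch, G. DeAngelis, and R. Moreno-Bote. Stochastic optimal control and estimation with multiplicative and internal noise. *NeurIPS*, 2024.

[4] R. Moreno-Bote, F. Damiani, and D. Grytskyy. Solving stochastic control under multiplicative and internal noise via constrained optimization. *NeurIPS*, 2026.

[5] W. M. Wonham. Optimal stationary control of a linear system with state-dependent noise. *SIAM Journal on Control*, 5(3):486–500, 1967.

[6] W. L. De Koning. Compensatability and optimal compensation of systems with white parameters. *IEEE Transactions on Automatic Control*, 37(5):579–588, 1992.

[7] B. Gravell, M. Gargiani, J. Lygeros, and T. H. Summers. Policy iteration for multiplicative noise output feedback control. arXiv:2203.17165, 2022.

[8] J. Ding, Y. Peres, G. Ranade, and A. Zhai. When multiplicative noise stymies control. *Annals of Applied Probability*, 29(4):1963–1992, 2019. arXiv:1612.03239.

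[9] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

[10] S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer, 1999.

[11] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[13] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

## A Appendix

### A.1 Regularization and the Gaussian Small-Ball Bound

**Regularization** Fix $\gamma,\delta>0$. By the theorems of Lusin and Tietze, each map $u_t$ agrees with a continuous map outside a set of probability $\delta/(T+1)$ under the closed-loop law of $(y_0,\dots,y_{t-1})$. The resulting continuous controller produces the same trajectory as the original one with probability at least $1-\delta$. It therefore suffices to prove Eq. 17 for continuous controllers.

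Replace $R_t$ by $R_t+\tau I$, and add independent $N(0,\tau^2)$ noise to each $w_{t,i}$. For a continuous controller, the new cost $J_\tau$ converges pathwise to $J$ as $\tau\to0$. Fatou's lemma gives

$$\mathbb P(J<\gamma)\le\liminf_{\tau\to0}\mathbb P(J_\tau<\gamma).$$

Both changes can only increase $J_{\rm lin}$, because the second-moment recursion for fixed gains is monotone in the noise covariance. Thus Eq. 17 for the modified problems implies Eq. 17 for the original one.

**Proof of Eq. 5** For a scalar $X\sim N(\mu,v)$ and $\lambda>0$,

$$\mathbb Ee^{-\lambda X^2/2}=(1+\lambda v)^{-1/2}\exp\Big(-\frac{\lambda\mu^2}{2(1+\lambda v)}\Big)\le(1+\lambda\,\mathbb EX^2)^{-1/2}.$$

A Gaussian vector has independent coordinates in a suitable orthonormal basis. Multiplying the scalar bounds gives $\mathbb Ee^{-\lambda\|X\|^2/2}\le(1+\lambda\,\mathbb E\|X\|^2)^{-1/2}$. If $\mathbb E\|X\|^2=0$, the event in Eq. 5 is empty. Otherwise, Markov's inequality with $\lambda=1/(\beta\,\mathbb E\|X\|^2)$ bounds its probability by $\sqrt{e\beta}$. □

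### A.2 Proof of Lemma 1

Write $x=\mathbb Ex+Sg$, where $S$ has full column rank and $g$ is a standard Gaussian vector. Put $h_i=w_i/(\mathbb Ew_i^2)^{1/2}$. The vector $\zeta=(g,h)$ has dimension at most $n$, mean zero and identity covariance. Since $(x,w)$ is an injective affine image of $\zeta$, it suffices to construct $\mathcal N$ for $\zeta$.

Given $g$, the $h_i$ are independent with laws $N(0,\sigma_i(g)^2)$. Here $\sigma_i^2$ is the square of an affine function plus a positive constant, and $\mathbb E\sigma_i^2=1$. The gradient of that affine function has norm at most one, so $\sigma_i$ is 1-Lipschitz. Define

$$\kappa(\zeta)=\max\{1,\ \|\zeta\|,\ 1/\sigma_1(g),\dots,1/\sigma_r(g)\}.$$

Markov's inequality and Eq. 5 give, for $\lambda\ge1$,

$$\mathbb P(\kappa>\lambda)\le n/\lambda^2+2r/\lambda\le3n/\lambda. \tag{21}$$

Let $f$ be the density of $\zeta$. Up to a constant,

$$-\log f=\tfrac12\|g\|^2+\sum\nolimits_i\Big(\log\sigma_i+\frac{h_i^2}{2\sigma_i^2}\Big).$$

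Differentiating gives $\|\nabla\log f\|\le\kappa+r\kappa+\kappa^5+\kappa^3\le2n\kappa^5$.

For $\lambda\in\{1,2,4,\dots\}$, put $\varrho_\lambda=2^{-11}n^{-1}\lambda^{-5}$ and $\alpha_\lambda=\varrho_\lambda/\sqrt{2n}$. Let $\varphi_\lambda$ be the density of $N(0,\alpha_\lambda^2I)$.

Fix $\zeta$, and choose $\lambda$ with $\lambda\le\kappa(\zeta)<2\lambda$. Since $\varrho_\lambda\le1/(4\lambda)$ and the $\sigma_i$ are 1-Lipschitz, we have $\lambda/2\le\kappa\le4\lambda$ on the ball of radius $\varrho_\lambda$ around $\zeta$. The gradient bound then gives $f\ge f(\zeta)/e$ on that ball. By Markov's inequality, the ball has mass at least $1/2$ under $\varphi_\lambda(\zeta-\cdot)$. Therefore

$$f(\zeta)\le2e\int_{\lambda/2\le\kappa(\mu)\le4\lambda}f(\mu)\,\varphi_\lambda(\zeta-\mu)\,d\mu. \tag{22}$$

Now draw $\mu$ from $f$. Draw $\lambda$ uniformly among the elements of $\{1,2,4,\dots\}$ that lie in $[\kappa(\mu)/4,\,2\kappa(\mu)]$; there are between one and four of them. Set

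$$\mathcal N=N(\mu,\alpha_\lambda^2I),\qquad\theta=(2+2\|\mu\|^2)/\alpha_\lambda^2.$$

Eq. 22 gives part 1, because $8e<22$.

For part 2, let $\phi(\zeta)=c+\langle d,\zeta\rangle$. Then

$$\mathbb E\phi^2=c^2+\|d\|^2\le2\phi(\mu)^2+(1+2\|\mu\|^2)\|d\|^2\le\theta\big(\phi(\mu)^2+\alpha_\lambda^2\|d\|^2\big)=\theta\,\mathbb E_{\mathcal N}\phi^2.$$

Finally, $\theta\le2^{35}n^3\kappa(\mu)^{12}$, so Eq. 21 gives part 3. □

### A.3 Proof of Lemma 2

Absorb $\sqrt{\lambda_a}$ into $l_a$. After completing the square and changing the variable $u$, we may write $\Phi^0=\|u\|^2+\psi(x)$ with $\psi\ge0$. Let $q_a$ be the gradient of $l_a$ with respect to $u$.

Choose $I\subseteq\mathcal B$ to maximize the volume of the parallelepiped spanned by $(q_b)_{b\in I}$, where the empty set has volume one. The chosen vectors are linearly independent, so the constrained minimizer $Lx$ exists, is unique and is linear in $x$.

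Let $\Pi$ be the orthogonal projection onto their span, and let $(q_b^*)_{b\in I}$ be the dual basis of that span. For $a\notin I$, write

$$q_a=\sum_{b\in I}c_{ab}q_b+q_a^\perp,\qquad\Pi q_a^\perp=0.$$

Removing, adding or exchanging one index cannot increase the volume. These three operations give, respectively,

$$\|q_b^*\|\le1,\qquad\|q_a^\perp\|\le1,\qquad|c_{ab}|\le1.$$

Fix any $(x,u)$ and abbreviate $l_a=l_a(x,u)$. The vector $\Pi u-\sum_{b\in I}l_bq_b^*$ satisfies the constraints and lies in the span of their gradients, so it equals $Lx$. For $a\notin I$, it follows that

$$l_a(x,Lx)=l_a-\langle q_a^\perp,u\rangle-\sum_{b\in I}c_{ab}l_b.$$

Thus $\|Lx\|$ and every $|l_a(x,Lx)|$ are at most $\|u\|+\sum_{b\in\mathcal B}|l_b|$. There are at most $n+1$ such quantities, so the Cauchy–Schwarz inequality gives

$$\Phi(x,Lx)\le(n+1)^2\,\Phi(x,u). \tag{23}$$

Next consider the forms $x\mapsto l_a(x,Lx)$ with $a\notin I$. Among them, choose a basis $\mathcal A$ of their span that has maximal volume. Then $|\mathcal A|\le m$. By Cramer's rule, each of these forms is a combination of the basis with coefficients of modulus at most one. Its square is therefore at most $m$ times the sum of the squares in the basis. Summing over at most $n$ forms gives

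$$G(x)\le\Phi(x,Lx)\le n^2G(x).$$

Together with Eq. 23, this proves Eq. 9. □
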